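\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Sym}{Sym}

\title{Oracle Complexity of Randomized Second-Order Methods\\
for Convex Quartic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One Newton step minimizes a convex quadratic. We determine how many
second-order oracle calls are needed for the next class, convex polynomials of
degree four in $d$ variables. At high accuracy the answer is $d^{2/11}$, up to
$d^{o(1)}$ factors and a logarithmic dependence on the accuracy. The upper
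bound holds for every convex quartic, and the lower bound holds for every
randomized algorithm with exact values, gradients and Hessians. Deterministic
algorithms need $\Omega(d)$ calls on the same class. Thus the exponent $1/5$,
which governs optimal tensor methods and the best known iteration bounds for
$\ell_4$ regression, is not the right exponent of the dimension. The
improvement comes from learning the quartic part of the objective from
Hessians at random points.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
\min_{x\in\reals^d} f(x),
\]
where $f$ is a convex polynomial of degree at most four. The function is
accessed through a second-order oracle, which returns $f(x)$, $\nabla f(x)$
and $\nabla^2f(x)$. A single call suffices in degree two, and there are no
convex polynomials of degree three. So quartics are the simplest objectives
for which the number of Newton-type steps is a real question. They include
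$\ell_4$ regression and the subproblems of third-order tensor methods
\citep{nesterov21}.

They also include a standard hard instance. \citet{ASS} proved lower bounds
for deterministic methods of every order $k$, and for $k=3$ their hard
function is a convex quartic in $O(T)$ variables, where $T$ is the number of
queries. Let $B$ bound the optimization error on a ball known to contain a
minimizer. Their construction shows that a deterministic method needs
\begin{equation}\label{eq:det}
\Omega\left(\min\left\{(B/\epsilon)^{1/5},\ d\right\}\right)
\end{equation}
queries to reach error $\epsilon$, which is tight up to a logarithmic factor.
At high accuracy this is what cutting-plane methods achieve with gradients
alone, so Hessians appear to be of no use.

That proof rotates the function so that every query lands where most of its
terms are flat. This cannot be done to a method which queries random points,
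because a nonconstant polynomial is not flat on any open set. It leaves open
how much a Hessian really reveals about a polynomial, and whether the
information speeds up optimization.

We settle this question for quartics. The randomized oracle complexity is
\begin{equation}\label{eq:main}
\min\left\{(B/\epsilon)^{1/5},\ d^{2/11}\right\},
\end{equation}
up to $d^{o(1)}$ and logarithmic factors. This has the following consequences.
\begin{itemize}
\item Hessians and randomness help only in combination. At high accuracy,
deterministic second-order methods need about $d$ queries by
Eq.~\eqref{eq:det}, and so do randomized first-order methods, even on
quadratics \citep{BHSW}. With both resources, about $d^{2/11}$ queries suffice.
\item Preconditioning followed by an optimal tensor method is suboptimal. The
guarantee of that approach is $d^{1/5}$ in the worst case, even with the best
Euclidean norm. Hessians carry useful information beyond a norm.
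\item On quartics, the rate $(B/\epsilon)^{1/5}$ of \citet{ASS} does hold
against randomized second-order methods, but only when the dimension is at
least $T^{11/2}$, up to lower-order factors.
\end{itemize}
These are statements about information. Our algorithm uses a net of the unit
ball, and we do not claim that it runs in polynomial time.

\subsection*{Related Work}

For convex functions with a Lipschitz $k$-th derivative, the lower bound of
\citet{ASS} is attained by refinements of the method of \citet{MS}, due to
\citet{KG} and \citet{CHJJS}. \citet{superfast} showed that for $k=3$ the third
derivative need not be computed. \citet[Thm.~1.2]{Dorn} gives the sharp number
of Hessian queries in that setting, which is $O((B/\epsilon)^{1/5})$ on our
class. These bounds do not depend on the dimension and are polynomial in
$1/\epsilon$.

At high accuracy, the center-of-gravity method uses $O(d\log(B/\epsilon))$
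queries \citep{NY}. \citet{SSW} proved the solution bounds that make the
ellipsoid method polynomial-time for convex polynomials. Sublinear iteration
counts are known for explicitly given quartics with extra structure.
\citet{Bullins} uses about $n^{1/5}$ iterations when the leading term is
$\norm{Ax}_4^4$ and $A$ has $n$ rows. For $\ell_4$ regression, \citet{AKPS} use
about $n^{1/5}$ linear system solves, and \citet{JLS} reduce this to about
$d^{1/5}$ with Lewis weights. \citet{quartic} proves linear convergence in
terms of a quartic condition number, and \citet{DN} construct preconditioners
for sums of squares of convex quadratic forms. Our first step is a black-box
analogue of these preconditioners. We also use the iterative refinement of
\citet{AKPS} and the acceleration scheme of \citet{CHJJS}.

Lower bounds for randomized higher-order methods were proved by \citet{AH} and
\citet{GKNS}, using functions that are not polynomials. Hiding a direction in
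Gaussian noise goes back, for first-order queries, to \citet{SAR}. Fixed
Gaussian tensors are used by \citet{Zhang} in nonconvex first-order lower
bounds. The closest result to our lower bound is by \citet{Dorn}, who uses
Gaussian perturbations to prove a lower bound of $T$ Hessian queries for highly
smooth convex functions in dimension $O(T^{13})$. To reach the optimal
dimension $T^{11/2}$ for quartics, we work just below the noise level at which
the hidden directions become recoverable.

\section{Main Results}

Let $\mathcal{Q}_d(D,B)$ be the set of convex polynomials $f$ on $\reals^d$, of
degree at most four, that have a global minimizer $x^*$ with $\norm{x^*}\le D$
and satisfy $f(x)-f(x^*)\le B$ whenever $\norm{x}\le D$. An algorithm knows
$d,D,B,\epsilon$ and queries points $x^1,\ldots,x^T\in\reals^d$. Each point is
a measurable function of a random seed and the earlier answers. The algorithm
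\emph{solves} the class if, for every $f$ in it, $f(x^T)-f(x^*)\le\epsilon$
with probability at least $2/3$. We assume $d\ge2$ and $B\ge4\epsilon$.

\begin{theorem}\label{thm:upper}
There is a randomized second-order algorithm that solves $\mathcal{Q}_d(D,B)$
with at most
\[
C\,d^{2/11}\,\log\frac{B}{\epsilon}\cdot
\log^{C}\left(d\log\frac{B}{\epsilon}\right)
\]
queries, where $C$ is a universal constant.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\gamma>0$ there is $c_\gamma>0$ such that any randomized
second-order algorithm that solves $\mathcal{Q}_d(D,B)$ makes at least
\[
c_\gamma\cdot\min\left\{(B/\epsilon)^{1/5},\ d^{2/11-\gamma}\right\}
\]
queries.
\end{theorem}

Together with the known $O((B/\epsilon)^{1/5})$ upper bound, these give
Eq.~\eqref{eq:main}. Thm.~\ref{thm:lower} places no restriction on the queries.
They may be arbitrarily large, or so close together that finite differences
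yield higher directional derivatives. Appendix~\ref{app:det} records the short
proof of Eq.~\eqref{eq:det}.

We leave open whether the factor $d^{-\gamma}$ can be replaced by a logarithmic
one, whether the exponent $2/11$ is attainable in polynomial time, and what the
exponent is for degrees above four.

\section{Proof Ideas}

Let $q$ be the homogeneous quartic part of $f$. A few random Hessians yield
coordinates in which $\norm{h}^4/d\lesssim q(h)\lesssim\norm{h}^4$. An optimal
tensor method would then take about $d^{1/5}$ steps. Our main observation is
that in these coordinates, $m$ random Hessians determine $q$ on the whole unit
ball to accuracy about $\delta=m^{-1/2}$. This holds for $m\ll d$, although $q$
has order $d^4$ coefficients. With such a model, a proximal step with penalty
$\delta\norm{h}^4$ costs logarithmically many queries, and $(\delta d)^{1/5}$
accelerated steps halve the error. The total is about
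\[
m+\left(d/\sqrt m\right)^{1/5},
\]
which is of order $d^{2/11}$ for $m=d^{2/11}$.

For the lower bound, we take the chain of \citet{ASS} with order $T$ links,
place each hidden direction in its own block of $b\approx d/T$ coordinates, and
add a small random convex quartic. In units where the directions have norm one,
the added term can have size $T^{-4}$ without destroying the chain. A Hessian
at a typical unit vector then shows a hidden direction as a spike of size $1/b$
in a random matrix of norm $T^{-4}$. The best combination of $T$ Hessians
amplifies the spike by $\sqrt T$. So it should stay hidden when
$\sqrt T/b\ll T^{-4}$, that is, when $d\gg T^{11/2}$.

The difficulty is to prove that adaptive queries remain typical. The size of a
spike depends on the \emph{overlaps} between the direction and the queries. An
algorithm that knew the overlaps could combine old queries into a much better
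one. We therefore show that the overlaps are themselves nearly independent of
the answers. Given the overlaps, the posterior of the directions is close to an
explicit Gaussian. We first analyze this Gaussian when the answers are pure
noise. We then transfer the conclusion to the real answers, using the decay of
its correlations along the chain.

\paragraph{Notation and standard tools.}
We write $\norm{\cdot}$ for Euclidean and operator norms and $\norm{\cdot}_F$
for the Frobenius norm. The notation $a\lesssim b$ means $a=O(b)$. Besides
Gaussian concentration, symmetrization, contraction and Sudakov's minoration
\citep{LT}, we use the following facts.
\begin{itemize}
\item \emph{Hypercontractivity} \citep{Janson}. For Hilbert-valued polynomials
of bounded degree in Gaussian variables, the $L^1$ and $L^s$ norms are
equivalent, with constants depending only on $s$ and the degree.
\item \emph{Matrix Khintchine inequality} (see \citealp{HP}). If the $A_i$ have
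dimensions at most $d^2$, the $g_i$ are independent standard Gaussians or
signs, and $s\ge2+\log d$, then
\[
\textstyle(\E\norm{\sum_ig_iA_i}^s)^{1/s}\lesssim
\sqrt s\,\max\{\norm{\sum_iA_iA_i^\top},\norm{\sum_iA_i^\top A_i}\}^{1/2}.
\]
\item \emph{Decoupling} \citep{Kwapien,AG}. Let $F$ be a $k$-linear map into a
normed space and let $g$ be a standard Gaussian vector. The Wick product
$\wick{F(g,\ldots,g)}$ is the projection of $F(g,\ldots,g)$ on the Hermite
polynomials of degree $k$. Its $L^s$ norm is at most $C_k$ times that of
$F(g_1,\ldots,g_k)$, where the $g_i$ are independent copies of $g$.
\item \emph{Median of means} (see \citealp{LM}). For $1\le N\le m/16$, a mean
can be estimated from $m$ samples of variance $V$ with error $O(\sqrt{VN/m})$
and failure probability $e^{-N}$.
\end{itemize}

\section{Proof of Thm.~\ref{thm:upper}}

Add $\epsilon\norm{x}^4/(2D^4)$ to $f$. It suffices to minimize the new
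function, again called $f$, to accuracy $\epsilon/2$. Its quartic part
satisfies $\epsilon\norm{h}^4/(2D^4)\le q(h)\lesssim B\norm{h}^4/D^4$. Let
$\ell$ be a sufficiently large constant times $\log(d\log(B/\epsilon))$.

Write $q(h)=Q[h,h,h,h]$ with $Q$ symmetric, and let $\Phi(A)=Q[A,\cdot,\cdot]$.
The oracle gives access to $\Phi$ through
\[
24\,\Phi(gg^\top)=\nabla^2f(g)+\nabla^2f(-g)-2\nabla^2f(0).
\]
The form $q(h)=\lim_{s\to\infty}f(sh)/s^4$ is convex, so $\Phi$ preserves
positive semidefiniteness. Convexity also gives
$q(x+y)+q(x-y)\le16(q(x)+q(y))$. Expanding and rescaling, we get
\begin{equation}\label{eq:cs}
0\le Q[x,x,y,y]\le3\sqrt{q(x)q(y)}.
\end{equation}

We first choose coordinates (Subsection~\ref{sub:coord}), then learn $q$
(Subsection~\ref{sub:learn}), and finally minimize $f$
(Subsection~\ref{sub:opt}).

\subsection{Choosing the Coordinates}\label{sub:coord}

The next lemma fails for general positive maps, as $\Phi(A)=A$ shows. It relies
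on the full symmetry of $Q$.

\begin{lemma}\label{lem:conc}
If $\Phi(I)\preceq I$ and $g\sim\mathcal N(0,I)$, then
$N:=(\E\norm{\Phi(gg^\top)}^\ell)^{1/\ell}\lesssim\ell^2$.
\end{lemma}
\begin{proof}
Let $A=\sum_i\lambda_iu_iu_i^\top$ and $A'=\sum_j\lambda_j'v_jv_j^\top$ be
spectral decompositions. The matrix with entries $Q[u_i,u_i,v_j,v_j]$ is
nonnegative, with row and column sums at most one. Hence
$|\inner{\Phi(A),A'}|\le\norm{A}_F\norm{A'}_F$, so $Q$ has norm at most one as
a $d^2\times d^2$ matrix.

Let $s=\max_{\norm{u}=1}\norm{Q[u,\cdot,\cdot,\cdot]}_F$ be its norm as a
$d\times d^3$ matrix. For a maximizing $u$,
\[
2s^2\le\E\norm{\Phi(gg^\top)u}^2
\le\E\left[\norm{\Phi(gg^\top)}\cdot g^\top\Phi(uu^\top)g\right]\le\sqrt3\,N,
\]
because $\Phi(uu^\top)$ is positive semidefinite with trace at most one.

Now decouple $\Phi(gg^\top)-\Phi(I)$ and apply the matrix Khintchine inequality
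twice. By symmetry, only the two norms above appear. Thus
$N\lesssim\ell(1+s)\lesssim\ell(1+\sqrt N)$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:round}
With $O(\ell^5\log(B/\epsilon))$ queries, we can find, with probability at
least $0.9$, linear coordinates in which $\Phi(I)\preceq I$ and
$q(h)\gtrsim\norm{h}^4/d$ for all $h$.
\end{lemma}
\begin{proof}
We maintain a matrix $M\succ0$ with $\Phi(M^{-1})\preceq M$. By
Eq.~\eqref{eq:cs}, we can start with $M=C\sqrt{dB}\,D^{-2}I$. Let $H$ be the
average of $O(\ell^5)$ samples $\Phi(gg^\top)$, where
$g\sim\mathcal N(0,M^{-1})$. Apply Lemma~\ref{lem:conc} in coordinates where
$M=I$. Symmetrization and the matrix Khintchine inequality give
\[
-M/8\preceq H-\Phi(M^{-1})\preceq M/8
\]
with probability at least $1-e^{-\ell}$. Set $M'=M/2+2H$. Then
$\Phi(M'^{-1})\preceq2\Phi(M^{-1})\preceq M'$, so the invariant is kept.

Since $\E q(g)=3\tr(M^{-1}\Phi(M^{-1}))\le3d$, Eq.~\eqref{eq:cs} yields
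\[
h^\top M'h\le\tfrac34h^\top Mh+2\,\E Q[g,g,h,h]
\le\tfrac34h^\top Mh+6\sqrt{3d\,q(h)}.
\]
Initially $h^\top Mh\lesssim\sqrt{B/\epsilon}\sqrt{d\,q(h)}$. After
$O(\log(B/\epsilon))$ updates we therefore have
$h^\top Mh\lesssim\sqrt{d\,q(h)}$ for all $h$. Take coordinates in which this
$M$ is the identity.
\end{proof}

We work in these coordinates for the rest of the section.

\subsection{Learning the Quartic Part}\label{sub:learn}

\begin{proposition}\label{prop:learn}
Suppose $\Phi(I)\preceq I$ and $m\le d$. With $O(m)$ queries we can find, with
probability at least $0.9$, a convex quartic form $\tilde q$ such that
\[
|\tilde q(h)-q(h)|\le\delta\norm{h}^4\quad\text{for all }h,
\qquad\text{where }\delta=C\ell^{4}/\sqrt m.
\]
\end{proposition}

The proof chains robust mean estimators, an idea that also appears in
\citet{BM}. Here the metric used for chaining is unknown, and we learn it from
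a first batch of samples.

\begin{proof}
For $\norm{u}\le1$ let $p_u(g)=Q[g,g,u,u]$. One sample $\Phi(gg^\top)$ gives
$p_u(g)$ for all $u$. By the symmetry of $Q$,
\begin{equation}\label{eq:incr}
q(u)-q(v)=\inner{\Phi(uu^\top-vv^\top),uu^\top+vv^\top}
=\tfrac12\E\left[(p_u-p_v)(g)\,(\inner{u,g}^2+\inner{v,g}^2-2)\right].
\end{equation}
By hypercontractivity, the variable in the brackets has $L^2$ norm
$O(\E|p_u-p_v|)$.

Draw $m$ samples $H_i=\Phi(g_ig_i^\top)$ and define
$\rho(u,v)^2=\frac1m\sum_i(p_u-p_v)(g_i)^2$. By Lemma~\ref{lem:conc},
$\max_i\norm{H_i}\lesssim\ell^2$ with probability at least $0.99$. Let
$\delta_0=C_1\ell^{5/2}/\sqrt m$ for a large constant $C_1$. We need two
properties of $\rho$.

First, symmetrization and contraction give, with random signs $s_i$,
\[
\E\sup_{u,v}\Big|\frac1m\sum_i|p_u-p_v|(g_i)-\E|p_u-p_v|\Big|
\lesssim\frac1m\E\Big\|\sum_is_iH_i\Big\|\lesssim\frac{\ell^{5/2}}{\sqrt m}.
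\]
So with probability at least $0.99$, we have
$\E|p_u-p_v|\le\rho(u,v)+\delta_0$ for all $u,v$.

Second, $\rho$ is the canonical metric of the Gaussian process
$u\mapsto m^{-1/2}u^\top(\sum_i\xi_iH_i)u$, with $\xi_i$ standard Gaussian. Its
expected supremum is $O(\ell^{5/2})$. By Sudakov's minoration, the unit ball
has an $r$-net for $\rho$ of size at most $\exp(C\ell^5/r^2)$.

Choose such nets $\mathcal N_k$ for $r_k=2^k\delta_0$, $k=0,\ldots,K$, stopping
when $\mathcal N_K=\{0\}$ is a net. Then $K\lesssim\ell$. For suitable
constants, $N_k:=C\ell^5/r_k^2$ lies in $[\ell,m/32]$ for every $k<K$.

Now draw $m$ new samples. For each $u\in\mathcal N_k$, let $v$ be its nearest
point in $\mathcal N_{k+1}$. Estimate Eq.~\eqref{eq:incr} by the median of
means, with failure probability $e^{-2N_k}$. The error is
$O(r_k\sqrt{N_k/m})=O(\delta_0)$. All these estimates succeed except with
probability $\sum_ke^{-N_k}\le0.01$.

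Summing along chains estimates $q$ on $\mathcal N_0$ with error
$O(\ell\delta_0)$. By Eq.~\eqref{eq:incr}, rounding to $\mathcal N_0$ extends
the estimate to the unit ball with additional error $O(\delta_0)$. Let
$\tilde q$ be any convex quartic form that agrees with the estimate to within
this total error. One exists, namely $q$.
\end{proof}

\subsection{Minimizing with the Model}\label{sub:opt}

For a convex quartic $\varphi$ with quartic part $q_\varphi$, let
$\mathcal D_x(h)=\varphi(x+h)-\varphi(x)-\inner{\nabla\varphi(x),h}$. Then
\begin{equation}\label{eq:breg}
\mathcal D_x(h)\le h^\top\nabla^2\varphi(x)h+2q_\varphi(h)
\lesssim\mathcal D_x(h).
\end{equation}
The first inequality holds because the middle term equals
$\mathcal D_x(h)+\mathcal D_x(-h)$. For the second, the polynomial
$s\mapsto\mathcal D_x(sh)$ lies between $0$ and $\mathcal D_x(h)$ on $[0,1]$,
so its coefficients are $O(\mathcal D_x(h))$.

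Set $\kappa=2\delta$. The next lemma is an instance of iterative refinement
\citep{AKPS}.

\begin{lemma}\label{lem:inner}
Let $\varphi(x)=f(x)+\frac\lambda2\norm{x-y}^2+\kappa\norm{x-y}^4$ with
$\lambda\ge0$. From any point, one query reduces $\varphi-\min\varphi$ by a
constant factor.
\end{lemma}
\begin{proof}
Let $\mathcal M(h)=h^\top\nabla^2\varphi(x)h+4(\tilde q(h)+\kappa\norm{h}^4)$.
By Eq.~\eqref{eq:breg} and Proposition~\ref{prop:learn},
$\mathcal D_x\le\mathcal M\le C\mathcal D_x$. Take the step $h$ that minimizes
$\inner{\nabla\varphi(x),h}+\mathcal M(h)$. Let $x+u$ minimize $\varphi$, and
compare with the step $u/C$. Since $\mathcal M(u/C)\le\mathcal M(u)/C^2$,
\[
\varphi(x+h)-\varphi(x)\le\frac{\inner{\nabla\varphi(x),u}+\mathcal D_x(u)}{C}
=-\frac{\varphi(x)-\min\varphi}{C}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:outer}
Given $\Delta$ and a point with error at most $\Delta$, we can reach error
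$\Delta/2$ with $O(S\log(2S))$ queries, where
$S=\lceil(C\kappa d)^{1/5}\rceil$.
\end{lemma}
\begin{proof}
We use the damped acceleration of \citet{CHJJS} with constant weights. By
Eq.~\eqref{eq:breg} at $x^*$ and Lemma~\ref{lem:round}, the given point $x$
satisfies $\norm{x-x^*}^4\le Cd\Delta$. Rescale so that this bound and $\Delta$
both equal one, and let $f(x^*)=0$. In these units $\kappa\le S^5$.

Put $a=1/S$ and $\lambda=S^2$, and start with $A=1$ and $z=x$. One step is as
follows. Let $y=(Ax+az)/(A+a)$. Run Lemma~\ref{lem:inner} from $x$ for
$O(\log(2S))$ iterations, and call the result $x'=y+h$. Set
\[
g=-(\lambda+4\kappa\norm{h}^2)h,\qquad
s=\frac{\lambda}{\lambda+4\kappa\norm{h}^2},
\]
\[
A^+=A+sa,\qquad z^+=z-sag,\qquad x^+=\frac{(1-s)Ax+s(A+a)x'}{A^+}.
\]
We perform $22S$ steps, and show by induction that
$\mathcal E=Af(x)+\frac12\norm{z-x^*}^2\le2$ and $\norm{x-x^*}=O(1)$.

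Under this hypothesis the inner problem has initial error $S^{O(1)}$. It is
$\lambda$-strongly convex, so $x'$ is within an arbitrarily small inverse power
of $2S$ of its minimizer, in value and in distance. At the exact minimizer we
would have $g=\nabla f(x')$. Hence we can ensure
\[
f(u)\ge f(x')+\inner{g,u-x'}-\xi\quad\text{for }u\in\{x,x^*\},
\qquad\xi=10^{-4}/S.
\]
Combining these two inequalities with the convexity of $f$ gives
\[
\mathcal E^+-\mathcal E\le s(A+a)\inner{g,h}+\tfrac12s^2a^2\norm{g}^2+(A+a)\xi
\le-\tfrac\lambda2\norm{h}^2+24\xi.
\]
Initially $\mathcal E\le3/2$. So $\mathcal E\le2$ throughout, and
$\sum\lambda\norm{h}^2\le4$. Also
$\norm{x-x^*}\le2+\sum\norm{h}=O(1)$, which closes the induction.

A step with $s<1/2$ has $\lambda\norm{h}^2>\lambda^2/(4\kappa)\ge1/(4S)$, so
there are at most $16S$ such steps. The other steps raise $A$ to at least $4$,
and then $f(x)\le1/2$.
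\end{proof}

Take $m=\lceil d^{2/11}\rceil$, so that $S\lesssim\ell\,d^{2/11}$. Applying
Lemma~\ref{lem:outer} $O(\log(B/\epsilon))$ times, starting from the origin
with $\Delta=B$, proves Thm.~\ref{thm:upper}.

\section{Proof of Thm.~\ref{thm:lower}}

We may assume that $\gamma\le1/10$ and that $T$ is large. Constants in this
section may depend on $\gamma$. We construct a random function in dimension
$O(T^{11/2+\gamma})$ on which $T$ queries fail with probability $1-o(1)$. By
fixing the seed, we may assume that the algorithm is deterministic. We extend
it arbitrarily to all sequences of answers. Set
\[
b=\lceil T^{9/2+\gamma}\rceil,\quad J=\lceil100/\gamma\rceil,\quad n=40JT,\quad
\sigma=c_0b^{3/2}/n^4,
\]
\[
\theta=Tb/\sigma^2=\Theta(T^{-2\gamma}),\quad L=T^{\gamma/10},\quad
\beta=T^{-\gamma/2},
\]
where $c_0$ is a small constant.

Subsection~\ref{sub:hard} defines the function, and Subsection~\ref{sub:post}
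describes the posterior of its hidden directions. Subsection~\ref{sub:noise}
analyzes answers that are pure noise, and Subsection~\ref{sub:real} treats the
real answers.

\subsection{The Hard Function}\label{sub:hard}

Write $x=(x_0,\ldots,x_n)$, with \emph{blocks} $x_i\in\reals^b$. Let
$v_0,\ldots,v_n$ be independent $\mathcal N(0,I_b)$ vectors. For
$j=1,\ldots,n$, \emph{link} $j$ joins blocks $j-1$ and $j$. Put
$a_j=(v_{j-1},v_j)$ and $x_{(j)}=(x_{j-1},x_j)$. Let the $W_j$ be independent
standard Gaussian elements of $\Sym^4(\reals^{2b})$, with the Frobenius inner
product. Let $\He_k(a)=\E(a+\mathrm ig)^{\otimes k}$ be the Hermite tensor,
where $g$ is standard Gaussian in the space of $a$. Define
\[
f(x)=\sum_{j=1}^n\left(\inner{\He_4(a_j)+\sigma W_j,\ x_{(j)}^{\otimes4}}
+\eta\norm{x_{(j)}}^4\right)-4\inner{v_0,x_0},\qquad\eta=C_0\sigma\sqrt b,
\]
where $C_0$ is a large universal constant. Let $\mathcal V$ be the event that
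$|\norm{v_i}^2-b|\le L\sqrt b$ for all $i$. It has probability $1-o(1)$.

\begin{lemma}\label{lem:hard}
With probability $1-o(1)$, the following hold. The function $f$ belongs to
$\mathcal Q_{(n+1)b}(D_0,B_0)$, for fixed $D_0=O(n^{3/2}/\sqrt b)$ and
$B_0=O(n^6)$. Every $x$ with $|\inner{v_{n/2},x_{n/2}}|\le T\norm{x_{n/2}}$ has
error at least $n/2$.
\end{lemma}
\begin{proof}
We have
$\inner{\He_4(a),x^{\otimes4}}=\inner{a,x}^4-6\inner{a,x}^2\norm{x}^2+3\norm{x}^4$.
By a net argument, all $W_j$ have injective norm $O(\sqrt b)$ with probability
$1-o(1)$. Assume this and $\mathcal V$. Since $b\le\sigma\sqrt b$ and
$\nabla^2\norm{x}^4\succeq4\norm{x}^2I$, the $j$-th summand of $f$ equals
$\inner{a_j,x_{(j)}}^4$ plus a convex form. That form lies between
$\frac\eta2\norm{x_{(j)}}^4$ and $2\eta\norm{x_{(j)}}^4$. In particular $f$ is
convex.

Let $y_i=\inner{v_i,x_i}$. For every $k$ we have
$y_0\le\sum_{j\le k}|y_{j-1}+y_j|+|y_k|$. Since $s^4-4|s|\ge-3$,
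\begin{equation}\label{eq:flow}
f(x)\ge-3k-4|y_k|+\frac\eta2\sum_i\norm{x_i}^4.
\end{equation}
Recall that $\eta=C_0c_0b^2/n^4$. Averaging Eq.~\eqref{eq:flow} over $k$ shows
that $f(x)\le0$ implies $\frac1n\sum_i\norm{x_i}^4\lesssim n^4/b^2$, and hence
$\norm{x}\le D_0$. On the ball of radius $D_0$ we have
$|f|\lesssim b^2D_0^4+\sqrt bD_0\lesssim n^6$.

At the point $x_i=(-1)^i(n-i)v_i/\norm{v_i}^2$, the value of $f$ is at most
$-3n+32C_0c_0n$. This is at most $-5n/2$ for small $c_0$. If instead
$|y_{n/2}|\le T\norm{x_{n/2}}$, then Eq.~\eqref{eq:flow} and
$\eta\gtrsim T^5$ give $f(x)\ge-3n/2-1$.
\end{proof}

\subsection{The Posterior}\label{sub:post}

We give $v_0$ to the algorithm. Round $t$, in which $x^t$ is queried, has three
\emph{phases}.
\begin{enumerate}
\item \emph{Frame.} In each block $i$, extend $e_{i,1},\ldots,e_{i,t-1}$ by an
orthonormal vector $e_{i,t}$ so that their span $X_{i,t}$ contains $x_i^t$.
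\item \emph{Overlaps.} Record the numbers $o_{i,t}=\inner{e_{i,t},v_i}$. They
are not shown to the algorithm.
\item \emph{Answers.} For each link $j$, let $U_{j,t}$ be the span of the
$(x^r_{(j)})^{\otimes2}$, $r\le t$. Show the algorithm the projection of
$\He_4(a_j)/\sigma+W_j$ on $O_{j,t}=U_{j,t}\cdot\Sym^2(\reals^{2b})$. The dot
denotes the span of symmetrized products.
\end{enumerate}
These answers determine $f(x^t)$, $\nabla f(x^t)$ and $\nabla^2f(x^t)$. We call
the frames, overlaps and answers obtained so far the \emph{data}.

Fix a link and drop the index $j$. Let $X_t=X_{j-1,t}\oplus X_{j,t}$, and write
$a=u_t+w_t$ with $u_t\in X_t$ and $w_t\in X_t^\perp$. The vector $u_t$ is
determined by the data. There is an isometry from $\Sym^4(\reals^{2b})$ to
$\bigoplus_k\Sym^{4-k}(X_t)\otimes\Sym^k(X_t^\perp)$ that sends $\He_4(a)$ to
the tuple of tensors $\binom4k^{1/2}\He_{4-k}(u_t)\otimes\He_k(w_t)$. For
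$r\le t$, it sends $O_r$ to
\[
U_r\otimes\Sym^2(X_t^\perp)\ \oplus\ (U_r\cdot X_t)\otimes X_t^\perp\ \oplus\
U_r\cdot\Sym^2(X_t).
\]
The new information in round $t$ is the projection on $O_t\ominus O_{t-1}$.
Given the $v_i$ and the past, it equals fresh standard Gaussian noise plus the
signal
\begin{equation}\label{eq:signal}
\phi_t=\sigma^{-1}\left(\alpha_t(w_tw_t^\top-I_{X_t^\perp}),\ \
c_t\otimes w_t,\ \ k_t\right).
\end{equation}
The coefficients have the following form.
\begin{itemize}
\item $\alpha_t=\sqrt6\inner{\mathsf A_t,\He_2(u_t)}$, where $\mathsf A_t$ is a
unit tensor spanning $U_t\ominus U_{t-1}$, or zero. The $\mathsf A_t$ are
mutually orthogonal.
\item The entries of $c_t$ are $2\inner{\mathsf C_l,\He_3(u_t)}$, where the
$\mathsf C_l$ form an orthonormal basis of
$U_t\cdot X_t\ominus U_{t-1}\cdot X_t$. Over all rounds the $\mathsf C_l$ are
orthonormal, and there are at most $2T^2$ of them.
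\item The $k_t$ are projections of $\He_4(u_t)$ on mutually orthogonal
subspaces.
\end{itemize}
All these tensors and subspaces depend only on the queries. If
$\norm{u_t}^2\le LT$, then
\begin{equation}\label{eq:crude}
\sum_{r\le t}\norm{c_r}^2\lesssim(LT)^3,\qquad
\sum_{r\le t}\norm{k_r}^2\lesssim(LT)^4.
\end{equation}
We pad the first two parts of each answer with independent noise. The first
becomes a symmetric $2b\times2b$ matrix $Y_t$. The second becomes one vector
$\xi_l\in\reals^{2b}$ for each $\mathsf C_l$. We write $c^{(l)}$ for the
corresponding coefficient.

The likelihood of the answers of the link, relative to pure noise, is
$\Lambda=\exp\sum_r(\inner{\phi_r,\text{answer}_r}-\frac12\norm{\phi_r}^2)$.
Here and below, $r$ ranges over the rounds already answered. We remove the
quartic dependence on $w_r$ by defining
\begin{equation}\label{eq:tilde}
\tilde\Lambda=\Lambda\cdot\exp\Big(\frac1{2\sigma^2}\sum_r\alpha_r^2
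\,(\norm{w_r}^2-2b)^2\Big)\ \ge\ \Lambda.
\end{equation}
Suppose $t$ rounds of overlaps have been recorded. Substituting
$w_r=w_t+(u_t-u_r)$ gives
\[
\log\tilde\Lambda=\tfrac12w_t^\top(G_j-\tau_jI)w_t+\inner{z_j,w_t}
+\text{a function of the data of link }j,
\]
where
\[
G_j=\frac2\sigma\sum_r\alpha_rY_r,\qquad
\tau_j=\frac1{\sigma^2}\sum_r\left((4b-2)\alpha_r^2+\norm{c_r}^2\right),
\]
\begin{equation}\label{eq:z}
z_j=\frac2\sigma\sum_{r<s\le t}\ \sum_{i\in\{j-1,j\}}\alpha_ro_{i,s}\,Y_re_{i,s}
+\frac1\sigma\sum_lc^{(l)}\xi_l.
\end{equation}

A \emph{system} is a set of at most $11J$ links, each of whose blocks is
declared either \emph{free} or \emph{pinned}. Let $\bar v_i$ be the component
of $v_i$ in $X_{i,t}^\perp$. Hold the data and the pinned vectors fixed, and let
the free $\bar v_i$ be independent standard Gaussians on $X_{i,t}^\perp$. Let
$Z$ and $\tilde Z$ be the expectations of $\prod_j\Lambda_j$ and
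$\prod_j\tilde\Lambda_j$. Let $\tilde\pi$ be the law of the free $\bar v_i$
tilted by $\prod_j\tilde\Lambda_j$, with expectation $\tilde\E$. When
$\tilde Z$ is finite, $\tilde\pi$ is Gaussian.

A \emph{segment} is a system of at most $3J$ consecutive links with all blocks
free. We call it \emph{good} if the following conditions have held after every
phase so far.
\begin{itemize}
\item[(G1)] Each link has $\norm{u_t}^2\le LT$,
$\sum_{r\le t}\alpha_r^2\le LT$, $\norm{G_j}\le\beta$ and $\norm{z_j}\le T$.
\item[(G2)] $|\log\tilde Z|\le1$, and
$|\tilde\E\norm{\bar v_i}^2-b|\le\sqrt b$ for each block.
\item[(G3)] After a frame phase, the vector of overlaps about to be recorded has
$\tilde\pi$-mean of norm at most one.
\end{itemize}

\begin{lemma}\label{lem:local}
Suppose all links of a system satisfy (G1), and its pinned vectors have norm
$O(\sqrt b)$. Then the covariance of $\tilde\pi$ has eigenvalues in
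$[\frac12,\frac32]$. Its mean has norm $O(\sqrt b)$, and norm $O(T)$ if no block
is pinned. Moreover, up to additive errors of at most one:
\begin{enumerate}
\item $\log\tilde Z=\sum_K\psi_K$. The sum is over intervals $K$ of at most $J$
links of the system, and $\psi_K$ is the same for all systems that contain $K$
and give its blocks the same status.
\item $\tilde\E\bar v_i$ and $\tilde\E\norm{\bar v_i}^2$ are unchanged if we
keep only the links within distance $J$ of block $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H=\sum_jH_j$, where $H_j$ is $G_j-\tau_jI$ restricted to the free variables
of link $j$. Let $z'=\sum_jz_j'$ be the linear term, including the contribution
of the pinned vectors. By (G1) and Eq.~\eqref{eq:crude},
$\tau_j\lesssim L\theta$, so $\norm{H}\le4\beta$. Also
$\norm{z'}\lesssim T+\beta\sqrt b$, and the second term is absent when no block
is pinned. The covariance is $(I-H)^{-1}$ and the mean is $(I-H)^{-1}z'$. Up to
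terms that involve single links,
\[
\log\tilde Z=-\tfrac12\tr\log(I-H)+\tfrac12z'^\top(I-H)^{-1}z'.
\]
Expand all these expressions in powers of $H$, up to order $J-2$. The
remainders are $O(b\beta^{J-1})=o(1)$. A product of factors $H_j$ and $z_j'$
vanishes unless consecutive indices differ by at most one. Grouping terms by
the interval of links they involve proves both claims.
\end{proof}

\subsection{Answers That Are Pure Noise}\label{sub:noise}

\begin{proposition}\label{prop:noise}
Fix a segment. Suppose that the answers of its links carry no signal, and that
the vectors $v_i$ of its blocks are independent of everything the algorithm
sees. Then the segment stays good through round $T$ with probability at least
$1-T^{-10}$.
\end{proposition}

In this setting the $Y_r$ and $\xi_l$ are independent standard Gaussians, which
we call the noise. The frames and tensors may depend on the noise in an
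arbitrary way. The overlaps form a standard Gaussian vector $o$ that is
independent of all of them.

We write $V\prec a$ if $\norm{V}_{L^s}\lesssim a\log^{O(1)}T$ for every fixed
$s$. Then $V\le La$ with \emph{overwhelming probability}, meaning probability
$1-O(T^{-s})$ for every $s$. We work in the direct sum of the blocks of the
segment. Let $I_j$ be the projection on the two blocks of link $j$, and put
\[
G=\sum_jG_j,\qquad z=\sum_jz_j,\qquad A=I+\sum_j\tau_jI_j-G,\qquad R=A^{-1}.
\]
If the frames, tensors and overlaps are treated as fixed parameters, then $G$
and $z$ are linear in the noise. Wick products below are taken in this sense.
They are polynomials in the noise and the parameters, and we substitute the
actual parameters afterwards.

\begin{lemma}\label{lem:wick}
With overwhelming probability, the following hold simultaneously for all
parameters that satisfy the first two bounds of (G1). The other two bounds of
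(G1) hold. Each diagonal block of $R$ has trace $b+o(\sqrt b)$. Finally,
\[
\Big\|R-\sum_{k=0}^J\wick{G^k}\Big\|\lesssim T^{-5/2},
\]
and for $y=\sum_{k=0}^J\wick{G^kz}$, the vector $Ay-z$ lies within
$O(T^{-3/2})$ of $\bigoplus_iX_{i,t}$.
\end{lemma}
\begin{proof}
A net argument gives
\begin{equation}\label{eq:op}
\sup_{\norm{\alpha}\le1}\Big\|\sum_r\alpha_rY_r\Big\|\prec\sqrt b,\qquad
\sup_{\norm{c}\le1}\Big\|\sum_lc^{(l)}\xi_l\Big\|\prec\sqrt b.
\end{equation}
All bounds in this proof refer to the supremum over the parameters. We get
$\norm{G_j}\prec\sqrt{L\theta}$. Summing first over $r$ in Eq.~\eqref{eq:z} and
using Eq.~\eqref{eq:crude}, we get $\norm{z_j}\prec L^{3/2}\sqrt\theta\,T$.
This proves (G1).

For a fixed matrix $M$, averaging over the noise gives
\[
\mathcal S(M):=\E[GMG]=\frac2{\sigma^2}\sum_j\sum_r\alpha_{j,r}^2
\left(\tr(I_jM)I_j+I_jM^\top I_j\right).
\]
The vector $\mathcal S'(M):=\E[GMz]$ is the same sum, with each term applied to
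$u_{j,t}-u_{j,r}$. In particular $\mathcal S'(I)\in\bigoplus_iX_{i,t}$, and
$\norm{\mathcal S(I)-\sum_j\tau_jI_j}\lesssim T^2/b$ by Eq.~\eqref{eq:crude}.
The product rule for Wick products reads
\begin{align*}
G\,\wick{G^k}&=\wick{G^{k+1}}+\sum_{i=0}^{k-1}\wick{\mathcal S(G^i)G^{k-1-i}},\\
G\,\wick{G^kz}&=\wick{G^{k+1}z}+\sum_{i=0}^{k-1}\wick{\mathcal S(G^i)G^{k-1-i}z}
+\wick{\mathcal S'(G^k)}.
\end{align*}
We bound the Wick products by decoupling. First,
$\norm{\wick{G^k}}\prec\beta^k$ and $\norm{\wick{G^kz}}\prec\beta^kT$. Next, let
$G^{(1)},\ldots,G^{(i)}$ use independent copies of the noise, where $i\ge1$.
Given all but the first, $\tr(I_jG^{(1)}\cdots G^{(i)})$ is a centered Gaussian
with standard deviation $\prec1$. It depends on only $O(T)$ parameters, namely
the $\alpha_{j,r}$, so a net bounds its supremum by $\prec T$. The same holds
for the trace over one block. Therefore the terms with $i\ge1$ are $\prec T/b$
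in the first identity and $\prec T^2/b$ in the second. The latter bound also
holds for $\wick{\mathcal S'(G^k)}$ when $k\ge1$.

Sum the identities over $k\le J$. The remaining terms telescope, and give
\[
A\sum_{k\le J}\wick{G^k}=I+O(LT^2/b),\qquad Ay=z-\mathcal S'(I)+O(LT^3/b).
\]
These imply the two approximations. A diagonal block of $R$ then has trace
$b+O(LT^2)=b+o(\sqrt b)$.
\end{proof}

The next lemma is the main estimate. It says that as the overlaps vary, the
vectors $\wick{G^kz}$ spread over too many directions to be captured by any
subspace of dimension $T$.

Let $o'$ be an independent copy of $o$, and let
$u'=\sum_{i,s}o'_{i,s}e_{i,s}$. For a vector-valued polynomial $y$ in $(o,o')$,
define
\[
\norm{y}_{(T)}=\sup_{\dim X'\le T}\left(\E_{o,o'}\norm{P_{X'}y}^2\right)^{1/2},
\]
where $P_{X'}$ is the orthogonal projection on a subspace $X'$ that does not
depend on $(o,o')$. Let $\zeta$ be either $z$ or $Gu'$. We expand $z$ as in
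Eq.~\eqref{eq:z}, and $Gu'$ into summands proportional to
$\alpha_ro'_{i,s}Y_re_{i,s}$. In the product $G^k\zeta$, we allow each summand
of each factor to carry its own multiplier in $[-1,1]$. A
\emph{configuration} is a choice of these multipliers, of the frames, and of the
tensors $\mathsf A_r,\mathsf C_l$.

\begin{lemma}\label{lem:flat}
For $0\le k\le J$, the supremum of $\norm{\wick{G^k\zeta}}_{(T)}$ over all
configurations is $\prec\sqrt\theta$.
\end{lemma}
\begin{proof}
By decoupling, it suffices to consider $y_0=\zeta$ and $y_l=G^{(l)}y_{l-1}$,
with independent noise in each factor. We show by induction that, uniformly
over configurations,
\[
\norm{y_l}_{(T)}\prec\sqrt\theta,\qquad\norm{y_l}_{L^2(o,o')}\prec\sqrt T.
\]

Write the tensors in the coordinates of the frames. A configuration and a
subspace $X'$ are then described by $O(Tb+T^5)=O(Tb)$ bounded parameters. All
quantities have Lipschitz constants polynomial in $T$ and in the norm of the
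noise. So it suffices to treat a net of size $\exp(O(Tb\log T))$. For a fixed
point of the net, we will have a linear map $\mathcal L$ from the newest noise
to $L^2(o,o')$. By Gaussian concentration, the maximum over the net of the norm
of its value is
\begin{equation}\label{eq:net}
\prec\ \max\left(\norm{\mathcal L}_F+\sqrt{Tb}\,\norm{\mathcal L}\right).
\end{equation}

For $l=0$, let $\mathcal L$ produce $P_{X'}\zeta$. Within one link, the
polynomials $\alpha_ro_{i,s}$ with $r<s$ are orthogonal and have bounded norms,
because $\alpha_r$ involves only the first $r$ rounds. The same is true of the
family $\alpha_ro'_{i,s}$ and of the family $c^{(l)}$. Since the $e_{i,s}$ are
orthonormal, $\norm{\mathcal L}\lesssim1/\sigma$. There are $O(T^2)$ summands,
so $\norm{\mathcal L}_F^2\lesssim T^3/\sigma^2\le\theta$. Without the
projection, $\norm{\mathcal L}_F^2\lesssim T^2b/\sigma^2\le T$.
Eq.~\eqref{eq:net} gives both claims.

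For the inductive step, write $\alpha$ for the vector of all $\alpha_{j,r}$.
Hypercontractivity gives
$\E\norm{\alpha}^2\norm{p}^2\lesssim T\,\E\norm{p}^2$ for every vector
polynomial $p$ of bounded degree. By Eq.~\eqref{eq:op}, multiplication by
$G^{(l)}$ therefore scales $L^2$ norms by a factor $\prec\sqrt\theta$. This
proves the second claim.

Let $\nu=\norm{y_{l-1}}_{(T)}$. Split $y_{l-1}=y'+y''$, where $y''$ is the
projection on the top $T$ eigenvectors of $\E y_{l-1}y_{l-1}^\top$. Then
$\norm{y''}_{L^2}=\nu$, so $\norm{G^{(l)}y''}_{L^2}\prec\theta$. Also
$\E y'y'^\top\preceq(\nu^2/T)I$. Let $\mathcal L$ produce $P_{X'}G^{(l)}y'$.
For any fixed matrices $M_r$,
\[
\E\Big\|\sum_r\alpha_rM_ry'\Big\|^2
\le\E\Big[\norm{\alpha}^2\sum_r\norm{M_ry'}^2\Big]
\lesssim\nu^2\sum_r\norm{M_r}_F^2.
\]
Hence $\norm{\mathcal L}\lesssim\nu/\sigma$. Moreover,
$\norm{\mathcal L}_F^2\lesssim T^2\,\E\norm{y'}^2/\sigma^2\prec\theta$.
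Eq.~\eqref{eq:net} completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
All statements below hold with overwhelming probability. Given the noise and
the queries, $\norm{u_T}^2$ and $\sum_r\alpha_r^2$ are nonnegative polynomials
in $o$ with mean $O(T)$. So they are at most $LT$, and Lemma~\ref{lem:wick}
gives (G1).

Let the columns of $F$ be the frame vectors whose overlaps have been recorded.
The covariance and mean of $\tilde\pi$ are
\[
\Sigma=R-RF(F^\top RF)^{-1}F^\top R,\qquad\mu=\Sigma z.
\]
The matrix $\Sigma-R$ has rank $O(T)$ and bounded norm, and
$\norm{\mu}^2\lesssim T^2=o(\sqrt b)$. So Lemma~\ref{lem:wick} gives the second
part of (G2). It remains to prove (G3) and to bound $\log\tilde Z$.

\emph{Overlap phases.} Use the subscript $t$ for values just after the frame
phase of round $t$. Let the columns of $E_t$ be the new frame vectors, and let
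$E=(E_1,\ldots,E_T)$. Under $\tilde\pi$, the new overlaps have mean
$m_t=E_t^\top\mu_t$ and covariance $S_t=E_t^\top\Sigma_tE_t$. Put
$r_t=\norm{E_t^\top(R_t-I)E}_F$, and let $y_t$ be the vector from
Lemma~\ref{lem:wick}. Since $\Sigma F=0$, we have
$\mu=\Sigma Ay+O(T^{-3/2})$. Also $\Sigma A=I-RF(F^\top RF)^{-1}F^\top$.
Therefore
\[
\norm{S_t-I}_F\lesssim r_t,\qquad
\norm{m_t}\lesssim\norm{E_t^\top y_t}+r_t\norm{E^\top y_t}+T^{-3/2}.
\]

The Wick products at round $t$ are obtained from the final ones by inserting a
cutoff $\mathbf 1[s<t]$ in each factor, where $s$ is the round in which the
summand appears. The discrete Fourier expansion of an interval gives
\[
\mathbf 1[s<t]=\sum_\omega\lambda_\omega\,\chi_\omega(s)\chi'_\omega(t),
\qquad\sum_\omega|\lambda_\omega|\lesssim\log T,
\]
with real functions $\chi_\omega,\chi'_\omega$ bounded by one. By
multilinearity, each Wick product at round $t$ is a combination of products
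covered by Lemma~\ref{lem:flat}. These products do not depend on $t$, and their
coefficients are dominated by a fixed sequence with sum $\log^{O(1)}T$.

The columns of $E$ are $O(T)$ orthonormal vectors, and
$\norm{ME}_F^2=\E_{o'}\norm{Mu'}^2$ for any matrix $M$.
Lemmas~\ref{lem:wick} and~\ref{lem:flat}, with hypercontractivity in $o$, now
show that $\sum_tr_t^2$, $\sum_t\norm{E_t^\top y_t}^2$ and
$\max_t\norm{E^\top y_t}^2$ are all $O(L\theta)$. Thus
\[
\sum_t\Delta_t^2\le\beta^2,\qquad\text{where }\Delta_t=\norm{m_t}+\norm{S_t-I}_F.
\]
This proves (G3).

Recording the new overlaps multiplies $\tilde Z$ by the density of
$\mathcal N(m_t,S_t)$ relative to $\mathcal N(0,I)$, evaluated at a fresh
standard Gaussian vector. The logarithm of this factor is a quadratic
polynomial with mean $O(\Delta_t^2)$ and standard deviation $O(\Delta_t)$. Stop
before $\sum\Delta_t^2$ exceeds $\beta^2$ and apply Bernstein's inequality for
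martingales. All partial sums of these logarithms lie in $[-\frac12,\frac12]$.

\emph{Answer phases.} Generate each answer as the endpoint of a Brownian motion
on $[0,1]$. At time $s$, the likelihoods have the same form as before, with
$\alpha_t,c_t,k_t$ multiplied by $\sqrt s$. So Lemma~\ref{lem:wick} applies at
each fixed time. A polynomially fine grid and the Brownian modulus of
continuity extend its norm and trace bounds to all times. By It\^o's formula
and Eq.~\eqref{eq:tilde},
\[
\frac{d\tilde Z}{\tilde Z}=\sum_j\inner{\tilde\E\phi_{j,t},\ d(\text{answer}_j)}
+\frac1{2\sigma^2}\sum_j\alpha_{j,t}^2\,\tilde\E(\norm{w_{j,t}}^2-2b)^2\,ds.
\]
The last expectation is $O(b)$, so the total drift over all rounds is
$O(L\theta)$. By Eqs.~\eqref{eq:signal} and~\eqref{eq:crude} and
$\norm{\mu}\lesssim T$, the total quadratic variation is
\[
\lesssim\sigma^{-2}\left(LT(b+T^4)+(LT)^3T^2+(LT)^4\right)\lesssim L\theta.
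\]
Stop when any of these bounds fails, and apply the exponential martingale
inequality. The contribution of the answer phases to $\log\tilde Z$ also stays
in $[-\frac12,\frac12]$. This completes the proof of (G2).
\end{proof}

\subsection{Oracle Complexity Lower Bound}\label{sub:real}

We return to the real answers. The \emph{window} of a segment $\mathcal I$
consists of $\mathcal I$ and $4J$ more links on each side, with the two
outermost blocks pinned.

\begin{lemma}\label{lem:step}
Fix a phase, and a segment $\mathcal I$ whose window lies in $\{1,\ldots,n\}$.
Let $\mathcal G$ be the event that all segments in the window are good before
the phase. Let $\mathcal B$ be the event that $\mathcal I$ is not good after it.
Then $\Prob(\mathcal V\cap\mathcal G\cap\mathcal B)\lesssim T^{-5}$.
\end{lemma}
\begin{proof}
Condition on the pinned vectors and on all $v_i$ outside the window, and assume
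that they satisfy $\mathcal V$. Let $\Prob_0$ be the experiment in which no link
of the window carries a signal. The \emph{cut} system is the window without
$\mathcal I$ and its two neighboring links. Let $\Prob_{\rm cut}$ be the
experiment in which only these removed links lose their signal. The data before
the phase have density $Z^{\rm win}$ under $\Prob$ and density $Z^{\rm cut}$
under $\Prob_{\rm cut}$, both relative to $\Prob_0$. By
Proposition~\ref{prop:noise},
\begin{equation}\label{eq:cutprob}
\Prob_{\rm cut}(\mathcal B)\le T^{-10}.
\end{equation}
From now on we consider data in $\mathcal G$, and $\tilde\pi$ refers to the
window. Let $p(v)$ be the conditional probability of $\mathcal B$ given the data
and all $v_i$. Since $\Lambda\le\tilde\Lambda$, the contribution of given data to
the probability in the lemma has $\Prob_0$-density at most
$\tilde Z^{\rm win}\,\tilde\E[\mathbf 1_{\mathcal V}\,p(v)]$.

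\emph{Step 1: discarding atypical data.} Let
$\rho=\max_i|\tilde\E\norm{\bar v_i}^2-b|$ over the free blocks. By
Lemma~\ref{lem:local}, $\rho=O(b)$, and each $\norm{\bar v_i}^2$ has variance
$O(b)$. Eq.~\eqref{eq:tilde} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
Z\ge\tilde Z\exp\left(-CL\theta\,(L^2+\rho^2/b)\right).
\end{equation}
This holds for the window, and also for the cut system with its own $\rho$.

On $\mathcal V$ we have $|\norm{\bar v_i}^2-b|\le2L\sqrt b$. So if
$\rho>4L\sqrt b$, Gaussian concentration gives
$\tilde\pi(\mathcal V)\le2e^{-c\rho^2/b}$. By Eq.~\eqref{eq:jensen},
$\tilde Z^{\rm win}\tilde\pi(\mathcal V)\le e^{-cL^2}Z^{\rm win}$. Such data
contribute at most $e^{-cL^2}$ in total. We may therefore assume
$\rho\le4L\sqrt b$.

\emph{Step 2: $\tilde Z^{\rm win}\lesssim Z^{\rm cut}$.} By (G2),
Lemma~\ref{lem:local} and induction on the length of $K$, we have $\psi_K=O(1)$
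whenever $K$ has no pinned block. This covers every $K$ that meets a removed
link. Hence $\tilde Z^{\rm win}\lesssim\tilde Z^{\rm cut}$.

Now consider $\tilde\E\norm{\bar v_i}^2$ in the cut system. If block $i$ is
within distance $J$ of a pinned block, this is within $O(1)$ of its value in the
window. Otherwise it is within $O(1)$ of its value in a good segment. So the cut
system has $\rho\lesssim L\sqrt b$. Since $L^3\theta=o(1)$,
Eq.~\eqref{eq:jensen} gives $\tilde Z^{\rm cut}\lesssim Z^{\rm cut}$.

\emph{Step 3: the next phase.} Let $p_0$ be the conditional probability of
$\mathcal B$ given the data under $\Prob_0$. It is the same under
$\Prob_{\rm cut}$, because the only new randomness that $\mathcal B$ involves is
the overlaps or answers of $\mathcal I$. We claim that
\begin{equation}\label{eq:next}
\tilde\E[\mathbf 1_{\mathcal V}\,p(v)]\lesssim\sqrt{p_0}.
\end{equation}
In a frame phase nothing random happens, so this is immediate. In the other two
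phases, by Cauchy--Schwarz, it suffices to bound the $L^2(\Prob_0)$ norm of the
density of the new data of $\mathcal I$.

In an overlap phase, the new overlaps of $\mathcal I$ are Gaussian under
$\tilde\pi$. They have bounded dimension and covariance eigenvalues in
$[\frac12,\frac32]$. Their mean is bounded, by (G3) and Lemma~\ref{lem:local}.
So their density has bounded $L^2$ norm.

In an answer phase, the squared $L^2$ norm is the expectation of
$\exp\sum_{j\in\mathcal I}\inner{\phi_{j,t},\phi'_{j,t}}$ over two independent
draws from $\tilde\pi$, both restricted to $\mathcal V$. By
Eqs.~\eqref{eq:signal} and~\eqref{eq:crude},
\[
\inner{\phi_{j,t},\phi'_{j,t}}\lesssim
L\theta\left(1+\inner{w_{j,t},w'_{j,t}}^2/b\right).
\]
By Lemma~\ref{lem:local}, $w_{j,t}$ has bounded covariance and mean of norm
$O(T)$, and $T^2\le\sqrt b$. Bernstein's inequality shows that
$|\inner{w_{j,t},w'_{j,t}}|$ exceeds $s$ with probability $O(e^{-cs^2/b})$ for
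$s\le3b$. On $\mathcal V$ it never exceeds $3b$. Since $L\theta=o(1)$, the
expectation is bounded. This proves Eq.~\eqref{eq:next}.

Combining the three steps with Jensen's inequality and Eq.~\eqref{eq:cutprob},
\[
\Prob(\mathcal V\cap\mathcal G\cap\mathcal B)\lesssim
e^{-cL^2}+\E_0\left[Z^{\rm cut}\sqrt{p_0}\right]
\le e^{-cL^2}+\Prob_{\rm cut}(\mathcal B)^{1/2}\lesssim T^{-5}.\qedhere
\]
\end{proof}

\subsection{Wrapping Up}

Before the first phase, all segments are good. There are $3T$ phases and $O(T)$
segments. By Lemma~\ref{lem:step}, a union bound and induction on $s$, the
following holds with probability $1-o(1)$: after phase $s$, every segment
contained in $\{4Js+1,\ldots,n-4Js\}$ is good. For $s=3T$ this range still
contains link $n/2$. So (G1) gives
\[
|\inner{v_{n/2},x^T_{n/2}}|\le\sqrt{LT}\,\norm{x^T_{n/2}}.
\]
By Lemma~\ref{lem:hard}, with probability $1-o(1)$ the function lies in
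$\mathcal Q_{(n+1)b}(D_0,B_0)$ and $x^T$ has error at least $n/2$.

Rescale the argument and the values so that $D_0,B_0$ become $D,B$. The error
becomes $\Omega(B/T^5)$. Add unused coordinates to reach dimension $d$, which is
possible when $d\ge(n+1)b=\Theta(T^{11/2+\gamma})$. Thus no algorithm solves the
class when $T\le c\,(B/\epsilon)^{1/5}$ and $T\le c\,d^{1/(11/2+\gamma)}$. Since
$1/(11/2+\gamma)\ge2/11-\gamma$, Thm.~\ref{thm:lower} follows.

\begin{thebibliography}{99}\small

\bibitem[Adil et al.(2019)]{AKPS}
D.~Adil, R.~Kyng, R.~Peng and S.~Sachdeva. Iterative refinement for
$\ell_p$-norm regression. \emph{SODA}, 2019.

\bibitem[Agarwal and Hazan(2018)]{AH}
N.~Agarwal and E.~Hazan. Lower bounds for higher-order convex optimization.
\emph{COLT}, 2018.

\bibitem[Arcones and Gin\'e(1993)]{AG}
M.~Arcones and E.~Gin\'e. On decoupling, series expansions, and tail behavior
of chaos processes. \emph{J. Theoret. Probab.}, 1993.

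\bibitem[Arjevani et al.(2019)]{ASS}
Y.~Arjevani, O.~Shamir and R.~Shiff. Oracle complexity of second-order methods
for smooth convex optimization. \emph{Math. Program.}, 2019.

\bibitem[Bartl and Mendelson(2025)]{BM}
D.~Bartl and S.~Mendelson. Uniform mean estimation via generic chaining.
Preprint, 2025.

\bibitem[Braverman et al.(2020)]{BHSW}
M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity
of linear regression. \emph{COLT}, 2020.

\bibitem[Bullins(2018)]{Bullins}
B.~Bullins. Fast minimization of structured convex quartics.
arXiv:1812.10349, 2018.

\bibitem[Carmon et al.(2022)]{CHJJS}
Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin and A.~Sidford. Optimal and
adaptive Monteiro--Svaiter acceleration. \emph{NeurIPS}, 2022.

\bibitem[Dorn(2026)]{Dorn}
Y.~Dorn. Optimal oracle complexity of superfast convex methods.
arXiv:2612.25554, 2026.

\bibitem[Dragomir and Nesterov(2023)]{DN}
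R.-A.~Dragomir and Yu.~Nesterov. Convex quartic problems: homogenized gradient
method and preconditioning. arXiv:2306.17683, 2023.

\bibitem[Garg et al.(2021)]{GKNS}
A.~Garg, R.~Kothari, P.~Netrapalli and S.~Sherif. Near-optimal lower bounds for
convex optimization for all orders of smoothness. \emph{NeurIPS}, 2021.

\bibitem[Haagerup and Pisier(1993)]{HP}
U.~Haagerup and G.~Pisier. Bounded linear operators between $C^*$-algebras.
\emph{Duke Math. J.}, 1993.

\bibitem[Jambulapati et al.(2022)]{JLS}
A.~Jambulapati, Y.~P.~Liu and A.~Sidford. Improved iteration complexities for
overconstrained $p$-norm regression. \emph{STOC}, 2022.

\bibitem[Janson(1997)]{Janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kovalev and Gasnikov(2022)]{KG}
D.~Kovalev and A.~Gasnikov. The first optimal acceleration of high-order
methods in smooth convex optimization. \emph{NeurIPS}, 2022.

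\bibitem[Kwapie\'n(1987)]{Kwapien}
S.~Kwapie\'n. Decoupling inequalities for polynomial chaos.
\emph{Ann. Probab.}, 1987.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lugosi and Mendelson(2019)]{LM}
G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed
distributions: a survey. \emph{Found. Comput. Math.}, 2019.

\bibitem[Monteiro and Svaiter(2013)]{MS}
R.~Monteiro and B.~Svaiter. An accelerated hybrid proximal extragradient method
for convex optimization and its implications to second-order methods.
\emph{SIAM J. Optim.}, 2013.

\bibitem[Nemirovsky and Yudin(1983)]{NY}
A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.

\bibitem[Nesterov(2021a)]{nesterov21}
Yu.~Nesterov. Implementable tensor methods in unconstrained convex
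optimization. \emph{Math. Program.}, 2021.

\bibitem[Nesterov(2021b)]{superfast}
Yu.~Nesterov. Superfast second-order methods for unconstrained convex
optimization. \emph{J. Optim. Theory Appl.}, 2021.

\bibitem[Nesterov(2022)]{quartic}
Yu.~Nesterov. Quartic regularity. Preprint, 2022.

\bibitem[Simchowitz et al.(2018)]{SAR}
M.~Simchowitz, A.~El~Alaoui and B.~Recht. Tight query complexity lower bounds
for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.

\bibitem[Slot et al.(2025)]{SSW}
L.~Slot, D.~Steurer and M.~Wiedmer. Hesse's redemption: efficient convex
polynomial programming. arXiv:2511.03440, 2025.

\bibitem[Zhang et al.(2026)]{Zhang}
H.~Zhang, W.~Wu, F.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li and Z.~Lin.
Matching randomized first-order bounds for higher-order smooth nonconvex
optimization. arXiv:2610.17074, 2026.

\end{thebibliography}

\appendix

\section{Deterministic Algorithms}\label{app:det}

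We prove Eq.~\eqref{eq:det} by the argument of \citet{ASS}. Let $d\ge2T$. For
orthonormal $v_1,\ldots,v_T$, put $y_t=\inner{v_t,x}$ and $y_{T+1}=0$, and let
\[
f(x)=\sum_{t=1}^T(y_t-y_{t+1})^4-4y_1
=\sum_{t=1}^T\left((y_t-y_{t+1})^4-4(y_t-y_{t+1})\right).
\]
Each summand on the right is at least $-3$. So the minimum is $-3T$, and it is
attained at a point of norm at most $T^{3/2}$. On the ball of that radius, the
error is $O(T^6)$.

Once the algorithm has chosen $x^t$, pick $v_t$ orthogonal to $x^1,\ldots,x^t$
and to $v_1,\ldots,v_{t-1}$. The answer at $x^t$ then depends only on
$v_1,\ldots,v_t$, so this construction is consistent. At $x^T$ the last summand
is zero, and the error is at least $3$. Rescaling gives the lower bound
$\Omega(d)$ whenever $B/\epsilon\ge Cd^6$.

For the full bound, use $2T$ links in dimension $d\ge3T$, and choose the
remaining directions orthogonal to all queries. The last $T+1$ summands vanish
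at $x^T$, so the error is at least $3T$, while $B=O(T^6)$. After rescaling, the
error is $\Omega(B/T^5)$, which proves Eq.~\eqref{eq:det}.

\end{document}
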